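# Trading Samples for Queries in RLHF: A Classification of Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning from Human Feedback (RLHF) spends two resources, environment samples and human comparisons, and existing analyses bound them separately. We ask whether samples can be exchanged for comparisons, and at what rate. We consider discounted MDPs with linear rewards, where a Bradley–Terry annotator compares two clips of recorded behavior. With $N$ samples, clips of length at most $L$ and $Q\gtrsim\log L$ queries, the minimax error of every nontrivial finite MDP with known transitions is $\Theta(1/(G\sqrt Q))$, where $G$ is one of only four functions:
$$1,\qquad \min\{L,\log N\},\qquad \min\{L,\sqrt{L\log(eN/L)}\},\qquad L .$$
Unknown transitions add at most $O(N^{-1/2})$. Hence, given $\Theta(\varepsilon^{-2})$ samples, an $\varepsilon$-optimal policy takes $\Theta(\varepsilon^{-2})$, $\Theta(\varepsilon^{-2}/\log^2\frac1\varepsilon)$ or $O(\log\frac1\varepsilon)$ queries, and no rate in between occurs. A deterministic gridworld is in the first class, and any positive probability that actions fail moves it to the last. We also prove the logarithmic bound for general state spaces under a recurrence condition. No gap or margin is assumed.

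## 1. Introduction

In Reinforcement Learning (RL), an agent learns to collect reward by acting in an unknown environment. When the reward is hard to specify, RLHF (Christiano et al., 2017) infers it from human comparisons of the agent's behavior. Environment steps are usually cheap and comparisons are expensive, so the method is useful when it needs far fewer queries than samples.

Du et al. (2024) gave a theoretical account of this efficiency. Their algorithm compares trajectories of geometric length, and its ratio of queries to samples is about $1/T$, where $T=\Theta(\varepsilon^{-2})$ counts the policy updates in a phase. However, this ratio is measured against that algorithm's own sample count, and its query bound grows at least as $\varepsilon^{-12}$. The best gap-free query bounds are of order $\varepsilon^{-2}$, which is also the worst-case order of the sample complexity of standard RL (Azar et al., 2013). These results leave the following question open:

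*Can additional environment samples replace human queries, and at what rate?*

The model of Du et al. suggests that they can. The agent discounts, whereas the human adds rewards without discounting. A small error in the reward may therefore accumulate along a long or unusual clip until a single comparison detects it, and more samples provide more such clips.

We answer the question for every finite MDP. A direction in reward space can accumulate linearly, accumulate like a random walk, accumulate only along cycles that are eventually left, or stay bounded. The slowest direction that affects the choice of policy sets the rate. The main difficulty is to exploit this accumulation in all directions at once, since a comparison of long clips is informative only when their unknown returns nearly tie.

Our contributions are the following.

- We determine the trade-off among samples, clip length and queries for every finite MDP, up to instance-dependent constants, once $Q\gtrsim\log L$ (Theorem 4.1). One algorithm attains all four rates without knowing which applies.
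- For two of the four types, $O(\log\frac1\varepsilon)$ noisy comparisons and $O(\varepsilon^{-2})$ samples suffice uniformly over rewards. This improves the dependence on $\varepsilon$ of known query bounds exponentially, and the logarithm cannot be removed in general (Proposition 4.2).
- We show that geometric clips cannot achieve this. With $\Theta(\varepsilon^{-2})$ samples, their ratio of queries to samples is $\Omega(1/\log^2\frac1\varepsilon)$ (Corollary 4.4).
- We extend the logarithmic bound to general state spaces with unknown dynamics, with polynomial dependence on all other parameters (Theorem 5.2).

## 2. Related Work

**Query complexity of RLHF.** Let $d$ be the reward dimension and $\kappa$ the inverse of the smallest slope of the link function. Wang et al. (2023), Zhan et al. (2024) and Schlaginhaufen et al. (2025) obtain $\tilde O(\kappa^2d^3/\varepsilon^2)$, $\tilde O(\kappa^2d^2/\varepsilon^2)$ and $\tilde O(\kappa d^3/\varepsilon^2)$ queries, respectively. Chen et al. (2025) avoid $\kappa$ in a bandit setting by repeatedly improving the comparator. In these works the compared returns have a fixed range, and further samples do not improve the rate in $\varepsilon$.

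Faster rates are known under margins, gaps or further conditions on the model class (Kong & Yang, 2022; Ji et al., 2024; Kang, 2026). The closest logarithmic bound is due to Shao et al. (2023). Their MDP is known, and their user compares policies or weighted sets of trajectories, without error above a threshold. Our annotator sees two recorded clips and is noisy.

**Segment length.** Du et al. (2025), Liu et al. (2026) and Assmus et al. (2026) study how segment length affects learning under other feedback models. We are not aware of an earlier characterization of the trade-off between samples and queries.

**Weighted MDPs.** Baier et al. (2018) classify end components with a known weight function as pumping, gambling or zero, and Ajdarów & Kučera (2023) study the associated growth rates. Our subspaces are linear versions of these notions. Here the weights are unknown, and the result concerns the cost of learning them.

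**Techniques.** The logarithmic factors are instances of the Erdős–Rényi (1970) law. Lemma A.1 adapts Hyers's (1941) doubling argument for approximately additive functions. Doubling the length of an experiment to gain one bit is familiar from phase estimation (Kitaev, 1995), and our backtracking follows Feige et al. (1994).

## 3. Formulation

We consider a discounted MDP $\mathcal M=(\mathcal S,\mathcal A,P,\gamma,s_{\rm init})$ with $\gamma\in(0,1)$. Let $\mathcal X=\mathcal S\times\mathcal A$ and $H=1/(1-\gamma)$. Policies may be randomized and history-dependent. For a bounded $u:\mathcal X\to\mathbb R$, define
$$V_u^\pi=\mathbb E\Big[\sum_{h\ge0}\gamma^hu(s_h,a_h)\,\Big|\,s_0=s_{\rm init},\pi\Big],\qquad \operatorname{osc}(u)=\sup_\pi V_u^\pi-\inf_\pi V_u^\pi .$$

An *episode* starts at $s_{\rm init}$ and lasts until the agent decides to restart. Each step is one sample. A *clip* $\tau$ is a nonempty block of consecutive state-action pairs from one episode, and $u(\tau)$ is the undiscounted sum of $u$ along it. A query shows two clips and returns an independent label with
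$$\Pr[y=1]=\sigma\big(r(\tau)-r(\tau')\big),\qquad\sigma(t)=1/(1+e^{-t}),$$
where $r$ is the unknown reward. This is the feedback of Du et al. (2024), except that the agent chooses where clips start and end.

An agent with budget $(N,L,Q)$, where $2\le L\le N$, takes at most $N$ samples and asks at most $Q$ queries on clips of length at most $L$. It may interleave sampling and querying, and may show a clip repeatedly. Fix $\delta\in(0,1/4]$. The *minimax error* $\varepsilon^*(N,L,Q)$ is the infimum of all $\varepsilon$ such that some agent that knows $P$ returns, for every admissible $r$, an $\varepsilon$-optimal policy with probability at least $1-\delta$.

**Notation.** Given the recorded episodes, $\|u\|_\ell$ is the maximum of $|u(\tau)|$ over clips of length at most $\ell$. This seminorm satisfies $\|u\|_{j\ell}\le j\|u\|_\ell$ for integers $j\ge1$. We reserve $\|u\|_{\sup}$ for the supremum norm and $|\cdot|$ for Euclidean length. For $h:\mathcal S\to\mathbb R$, let $(h-Ph)(s,a)=h(s)-\mathbb E_{s'\sim P(\cdot|s,a)}h(s')$. For $\lambda\ge0$,
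$$\hat\pi\text{ is }\varepsilon'\text{-optimal for }\hat r\ \Longrightarrow\ \hat\pi\text{ is }\big(\lambda\varepsilon'+\operatorname{osc}(r-\lambda\hat r)\big)\text{-optimal for }r.\tag{1}$$

### 3.1. Linear Rewards

**Assumption 3.1.** The agent knows a $d$-dimensional space $W=\{\phi^\top\mu:\mu\in\mathbb R^d\}$ of bounded functions that contains the constants. The admissible rewards are $\mathcal R=\{r\in W:0\le r\le1\}$.

We exclude the trivial case where $\operatorname{osc}$ vanishes on $W$, in which every policy is optimal.

### 3.2. Four Types of Finite MDPs

Let $\mathcal X$ be finite, with every state reachable from $s_{\rm init}$. A *cycle* is a closed walk whose transitions have positive probability. An *end component* is a nonempty set of state-action pairs that is strongly connected and whose transitions never leave its states. The maximal end components (MECs) have disjoint state sets and depend only on the support of $P$. Let $\mathcal X_\infty$ be their union. A distribution $m$ on $\mathcal X$ is *invariant* if $\sum_am(s,a)=\sum_xm(x)P(s|x)$ for all $s$.

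We define four subspaces of $\mathbb R^{\mathcal X}$ and four gains.

| $k$ | $U_k$ consists of the $u$ with | $G_k(N,L)$ |
|---|---|---|
| 0 | zero sum on every cycle | $1$ |
| 1 | zero sum on every cycle inside $\mathcal X_\infty$ | $\min\{L,\log N\}$ |
| 2 | zero mean under every invariant distribution | $\min\{L,\sqrt{L\log(eN/L)}\}$ |
| 3 | no restriction | $L$ |

By Lemma D.1, $U_0\subseteq U_1\subseteq U_2\subseteq U_3$.

**Definition 3.2.** The *type* of $(\mathcal M,W)$ is the smallest $k$ such that some $v\in W\cap U_k$ has $\operatorname{osc}(v)>0$.

All four types occur. Let $W$ consist of the functions of the state, and let the first action choose between a state $g$ and an absorbing state $b$. The type is

- 0 if $g$ leads to $b$;
- 1 if $g$ leads to $g$ or $b$ with equal probability;
- 2 if $g$ and a further state $g'$ both lead to $g$ or $g'$ with equal probability;
- 3 if $g$ is absorbing.

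## 4. Sample–Query Trade-offs in Finite MDPs

### 4.1. Algorithm Clip-RLHF

Clip-RLHF records episodes in which every direction accumulates as fast as it can, and then learns the reward up to scale.

**Algorithm 1: Clip-RLHF**

1. For $\lfloor N/2\rfloor$ steps, play uniformly random actions and restart with probability $1-\gamma$ after each step. Let $\hat P$ be the empirical transition kernel.
2. For each MEC $\mathcal C$ of $\hat P$, fix a state $s_{\mathcal C}$ of $\mathcal C$ and let $\pi_{\mathcal C}$ be uniform over the actions of $\mathcal C$. For $x=(s,a)\in\mathcal C$, let $\pi_x$ equal $\pi_{\mathcal C}$, except that at $s$ it plays $a$ with probability $\frac12$ and follows $\pi_{\mathcal C}$ otherwise.
3. Give each of these policies $\lfloor N/(4|\mathcal X|)\rfloor$ steps. Restart, act as in Line 1 until $s_{\mathcal C}$ is reached, and then follow the policy without restarting.
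4. Run Reward-Search with confidence $\delta/2$ and the smallest precision $\zeta$ that the budget $Q$ allows, and obtain $\hat r$.
5. Return an optimal policy for $\hat r$ under $P$ if it is known, and under $\hat P$ otherwise.

**Human Feedback Collection.** We identify a pair of clips with the functional $z(u)=u(\tau)-u(\tau')$ on $W$. For $\rho\in\mathcal R$, the pair is a *$(\rho,\ell)$-tie* if both clips have length at most $\ell$ and $|z(\rho)|\le1$. A *spanner* of a finite set of pairs is a subset of at most $d$ pairs that generates all the others with coefficients in $[-2,2]$. One always exists and can be found in polynomial time (Awerbuch & Kleinberg, 2008).

To *measure* $z$ at precision $\zeta$ and confidence $\delta$, we query it $\lceil400\zeta^{-2}\log(16d/\delta)\rceil$ times and let $\hat z$ be the logit of the empirical frequency. The subroutine $\mathrm{Refine}(\rho,\ell,\zeta)$ measures a spanner $\{z_i\}$ of the $(\rho,\ell)$-ties and returns any $\rho'\in\mathcal R$ with
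$$|z_i(\rho')-\hat z_i|\le\zeta\quad\text{and}\quad|z_i(\rho'-\rho)|\le\tfrac1{24d}\qquad\text{for all }i.\tag{2}$$
It *fails* if there is none. Put $\zeta_0=1/(20000d^2)$, $J=\lceil\log_2L\rceil$ and $\ell_j=\min\{2^j,L\}$.

**Algorithm 2: Reward-Search** (precision $\zeta\le\zeta_0$)

1. Measure a spanner of all pairs of clips of length at most 2 at precision $\zeta_0$. Start a stack with a $\rho\in\mathcal R$ that matches these measurements within $\zeta_0$ (any $\rho$ if none does).
2. Repeat $2J$ times: if the stack has height $j$ and top $\rho$, call $\mathrm{Refine}(\rho,\ell_j,\zeta_0)$ and push the result. If the call fails, pop instead, unless $j=1$.
3. Return $\mathrm{Refine}(\rho,L,\zeta)$ for the top entry $\rho$ (or $\rho$ if this fails).

**Intuition.** An estimate that is accurate on clips of length $\ell$ finds near-ties among clips of length $2\ell$. Querying these restores the accuracy at the new length. Each doubling thus costs a number of queries independent of $\ell$.

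**Computational Efficiency.** There are at most $N^4$ pairs of clips, and (2) is a linear program. MECs and optimal policies can also be computed in polynomial time.

### 4.2. Theoretical Guarantee of Algorithm Clip-RLHF

**Theorem 4.1.** Let $(\mathcal M,W)$ be finite and of type $k$. There are $c,C>0$, depending only on $(\mathcal M,W,\delta)$, such that the following hold for all $N\ge C$ and $2\le L\le N$.

(a) For every $Q\ge1$,
$$\varepsilon^*(N,L,Q)\ge\frac c{G_k(N,L)\sqrt Q}.$$

(b) For every $Q\ge C\log L$ and $r\in\mathcal R$, with probability at least $1-\delta$, the suboptimality of Clip-RLHF is at most
$$\frac C{G_k(N,L)\sqrt Q}$$
when $P$ is known, and at most $C/\sqrt N$ larger when it is not.

**Remark.** The constants do not depend on the reward, so arbitrarily small gaps are covered. They do depend on the MDP, and uniform exploration can make them exponential in $|\mathcal S|$. Section 5 gives polynomial constants under an additional assumption.

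A logarithmic number of queries cannot be avoided in general, even in the best type.

**Proposition 4.2.** There is a four-state instance of type 3 on which, for all $N$ and $L$, error $\varepsilon$ requires $Q\ge\log_2\frac1{40\varepsilon}$.

*Proof Sketch of Theorem 4.1.* For (a), take $v\in W\cap U_k$ with $\operatorname{osc}(v)>0$. No sampling strategy is likely to make $\|v\|_L$ exceed $O(G_k)$ (Lemma B.1). The rewards $\frac12\pm\theta v$ call for different policies, but cannot be distinguished when $\theta G_k\sqrt Q$ is small.

For (b), the recorded episodes satisfy $\operatorname{osc}(u)\le C\|u\|_L/G_k$ for all $u\in W$ simultaneously (Lemma B.3). Reward-Search finds $\hat r$ with $\|r-\lambda\hat r\|_L=O(Q^{-1/2})$ for some $\lambda\approx1$, with a constant independent of $L$ (Lemma A.3). The scale $\lambda$ is not learned this accurately, but by (1) it is not needed. Full proofs are in Appendices A and B. $\square$

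### 4.3. Insight into the Query Efficiency of RLHF

Table 1 evaluates Theorem 4.1 at $N=\Theta(\varepsilon^{-2})$, with a large enough constant. The product $QL$ bounds, up to a factor of two, the number of steps that the human watches.

| Type | Fewest queries $Q$ | Smallest $QL$ |
|---|---|---|
| 0 | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| 1 | $\Theta(\varepsilon^{-2}/\log^2\frac1\varepsilon)$ | $\Theta(\varepsilon^{-2}/\log\frac1\varepsilon)$ |
| 2 | $O(\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-2}/\log\frac1\varepsilon)$ |
| 3 | $O(\log\frac1\varepsilon)$ | $\tilde\Theta(\varepsilon^{-1})$ |

*Table 1. Human effort for error $\varepsilon$, with $P$ known or unknown. Each entry uses its own best $L$.*

In type 0, no number of samples improves the rate. The Bidirectional Lock used by Du et al. (2024) has this type, since the indicator of a lock's last good state vanishes on every cycle. More generally, the type is sensitive to noise in the dynamics.

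**Corollary 4.3.** Let $W=\mathbb R^{\mathcal X}$, and suppose that some state has two actions with different transition laws. Then the type is at most 2. It is 0 if $P$ is deterministic. It is 2 if all states communicate and $P(s|s,a)>0$ for all $(s,a)$.

The cause is the direction $h-Ph$. Under deterministic dynamics it telescopes, so the human sees a bounded signal on every clip. It still affects the optimal policy, because the harmless shaping term is $h-\gamma Ph$ (Ng et al., 1999). Noise turns the telescoping sum into a martingale, which grows.

Finally, consider the geometric clips of Du et al. (2024).

**Corollary 4.4.** On any state space, suppose that all compared clips are cut from at most $N\ge2$ trajectories, each stopped with probability $1-\gamma$ per step. Then error $\varepsilon$ requires $Q\ge c/(\varepsilon\log N)^2$, where $c>0$ depends only on $(\mathcal M,W)$.

Thus, with $\Theta(\varepsilon^{-2})$ samples, a query-to-sample ratio of $\tilde O(\varepsilon^2)$ is attainable exactly in types 2 and 3. Attaining it requires clips much longer than the effective horizon.

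## 5. Logarithmic Query Complexity in General State Spaces

We now allow arbitrary $\mathcal S$ and unknown $P$. As in Du et al. (2024), the agent has a baseline policy, which we use to return to $s_{\rm init}$. A *$\pi$-loop* $\omega^\pi$ runs $\pi$ from $s_{\rm init}$, stops with probability $1-\gamma$ after each step, and then follows the baseline until the state is $s_{\rm init}$. Loops can be chained within one episode.

**Assumption 5.1 (Returning Baseline).** There are known $T_{\rm ret},C_{\rm loop}\ge1$ such that the stationary baseline reaches $s_{\rm init}$ from every state within $T_{\rm ret}$ steps in expectation, and
$$(V_u^\pi)^2\le C_{\rm loop}\,\mathbb E[u(\omega^\pi)^2]\qquad\text{for all }\pi\text{ and }u\in W.$$

The inequality follows from mild noise (Lemma C.1). If $P(s|s,a)\ge\alpha$ everywhere, it holds with $C_{\rm loop}=4H^2/\alpha$. If $P(s_{\rm init}|s,a)\ge\alpha$ everywhere, the whole assumption holds for every baseline with $T_{\rm ret}=C_{\rm loop}=1/\alpha$.

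An *RL oracle* takes a known reward in $\mathcal R$, an accuracy and a confidence level. It returns a policy of that accuracy, using samples but no queries. PC-PG (Agarwal et al., 2020) is an example for linear MDPs.

**Theorem 5.2.** Let Assumptions 3.1 and 5.1 hold, and let $\varepsilon\in(0,1)$. There is an algorithm that, with probability at least $1-\delta$, returns an $\varepsilon$-optimal policy using
$$O\Big(d^5\log\frac d\delta\cdot\log\frac{dHT_{\rm ret}C_{\rm loop}}{\varepsilon\delta}\Big)\ \text{queries},$$
$\tilde O(d^2)$ oracle calls of accuracy $\tilde\Omega(\varepsilon/d^{3/2})$, and $\tilde O\big(d^5C_{\rm loop}(H+T_{\rm ret})^3/\varepsilon^2\big)$ further samples.

The algorithm builds a policy cover, records long chains of loops for each policy in it, and runs Reward-Search. No bound involves the link constant $\kappa$. The proof is in Appendix C.

## 6. Conclusion

We have shown that, in finite MDPs, samples replace queries at one of four rates. The upper bounds use the fact that Bradley–Terry noise does not grow with clip length, and it would be useful to classify annotators whose noise does. It also remains open which instances of types 2 and 3 can be solved with $o(\log\frac1\varepsilon)$ queries.

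## A. Proofs for Reward Learning

In this appendix the state space is arbitrary. We fix finitely many episodes, one of which has length at least 2. Let $D_{\rho,\ell}(u)$ be the maximum of $|z(u)|$ over all $(\rho,\ell)$-ties.

**Lemma A.1 (Ties Determine the Reward up to Scale).** Let $\ell\ge2$, $\rho\in\mathcal R$, $u\in W$ and $D=D_{\rho,\ell}(u)$. There is $a\in\mathbb R$ with $|a|\le6D$ and $\|u-a\rho\|_\ell\le24D$.

*Proof.* All clips below have length at most $\ell$. A clip $(x,y)$ of length 2 is tied with $(x)$, so $|u(y)|\le D$. Every clip with $\rho(\tau)\le1$ is tied with $(y)$, so $|u(\tau)|\le2D$. We may therefore admit the empty clip, and tied clips then differ in $u$ by at most $2D$.

Let $\tau^*$ maximize $\rho$, and put $M=\rho(\tau^*)$. If $M\le1$, take $a=0$. Otherwise take $a=u(\tau^*)/M$. Cut $\tau^*$ greedily into maximal pieces of $\rho$-return at most 1. Two consecutive pieces have total return above 1, so there are at most $2M+1\le3M$ pieces. Hence $|a|\le6D$. The function $w=u-a\rho$ satisfies $w(\tau^*)=0$ and differs by at most $8D$ on tied clips.

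Let $B=\|w\|_\ell$. The $\rho$-returns of the prefixes of $\tau^*$ rise from 0 to $M$ in steps of at most 1. A clip attaining $B$ is thus tied with some prefix $\tau_1$. Writing $\tau^*=\tau_1\tau_2$, we get
$$|w(\tau_1)|=|w(\tau_2)|\ge B-8D.$$
Suppose $\rho(\tau_1)\le\rho(\tau_2)$; the other case is symmetric, with suffixes. Then some prefix $\tau_3$ of $\tau_2$ is tied with $\tau_1$, and
$$B\ge|w(\tau_1\tau_3)|\ge2|w(\tau_1)|-8D\ge2B-24D.\qquad\square$$

Call a batch of at most $d$ measurements *accurate* if $|\sigma(\hat z)-\sigma(z(r))|\le\zeta/25$ for each of them. By Hoeffding's inequality, a batch is inaccurate with conditional probability at most $\delta'=\delta/8$. Since $\sigma'>1/25$ on $[-3,3]$, an accurate batch satisfies
$$|\hat z-z(r)|\le\zeta\quad\text{whenever }|\hat z|\le2\text{ or }|z(r)|\le2.\tag{3}$$
Call $\rho$ *$\ell$-good* if $D_{\rho,\ell}(r-\rho)\le1/(24d)$.

**Lemma A.2.** Consider an accurate call of $\mathrm{Refine}(\rho,\ell,\zeta)$ with $\ell\ge2$ and $\zeta\le\zeta_0$.

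(i) If $\rho$ is $\ell$-good, the call does not fail.

(ii) For any $\rho\in\mathcal R$, a returned $\rho'$ is $2\ell$-good, and $\|r-\lambda\rho'\|_\ell\le192d\zeta$ for some $\lambda\in[\frac12,\frac32]$.

*Proof.* (i) Here $|z_i(r)|\le2$, so by (3) the reward $r$ itself satisfies (2).

(ii) By (2), $|\hat z_i|\le2$. Then (3) gives $|z_i(r-\rho')|\le2\zeta$. The spanner property yields
$$D_{\rho,\ell}(\rho'-\rho)\le\tfrac1{12},\qquad D_{\rho,\ell}(r-\rho')\le\eta:=4d\zeta.$$
By Lemma A.1, $\rho'=(1+a)\rho+w_1$ and $r-\rho'=b\rho+w_2$, where $|a|\le\frac12$, $\|w_1\|_\ell\le2$, $|b|\le6\eta$ and $\|w_2\|_\ell\le24\eta$. Put $\lambda=1+b/(1+a)$. Then $|\lambda-1|\le12\eta$ and
$$\|r-\lambda\rho'\|_\ell=\|w_2-(\lambda-1)w_1\|_\ell\le48\eta.$$
Hence $\|r-\lambda\rho'\|_{2\ell}\le96\eta$, and every $(\rho',2\ell)$-tie satisfies
$$|z(r-\rho')|\le|\lambda-1|+2\cdot96\eta\le816d\zeta_0\le\tfrac1{24d}.\qquad\square$$

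**Lemma A.3.** Reward-Search asks $O\big((d^5\log L+d\zeta^{-2})\log\frac d\delta\big)$ queries. With probability at least $1-\delta$, its output $\hat r\in\mathcal R$ satisfies $\|r-\lambda\hat r\|_L\le192d\zeta$ for some $\lambda\in[\frac12,\frac32]$.

*Proof.* The query count follows from the definitions. Call the entry at height $j$ good if it is $\ell_j$-good, and bad otherwise. If Line 1 is accurate, then $r$ matches the measurements by (3), so $D_{\rho,2}(r-\rho)\le4d\zeta_0$ and the bottom entry is good. We work on this event.

Let $\Phi$ be the number of good entries minus the number of bad ones. By Lemma A.2, an accurate round of Line 2 either pushes a good entry or pops a bad one, so it raises $\Phi$ by 1. Any round lowers $\Phi$ by at most 1. By Markov's inequality, more than $J/2$ rounds are inaccurate with probability at most $4\delta'$. Otherwise the final height $j$ is at least $\Phi\ge J+1$, and $\ell_j=L$.

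Suppose the final top entry is bad. It was pushed in an inaccurate round. The later rounds consist of the pushes and pops of some $n\ge0$ other entries, and for each of these entries either the push or the pop was inaccurate. Thus at least $n+1$ of the last $2n+1$ rounds were inaccurate. This has probability at most
$$\sum_{n\ge0}\binom{2n+1}{n+1}(\delta')^{n+1}\le\sum_{n\ge0}4^n(\delta')^{n+1}\le2\delta'.$$
Outside these events, Line 3 starts from an $L$-good entry. If it is accurate, Lemma A.2 gives the claim. The total failure probability is at most $8\delta'$. $\square$

## B. Proofs for Finite MDPs

Constants in this appendix may depend on $(\mathcal M,W,\delta)$, but not on $N$, $L$, $Q$ or $r$.

### B.1. Lower Bound

**Lemma B.1.** Let $v\in U_k$ and $\|v\|_{\sup}\le1$. There is $K\ge1$, depending only on $\mathcal M$ and $v$, such that for every agent, reward and $N\ge3$, we have $\|v\|_L\le KG_k$ with probability at least $15/16$.

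*Proof.* We always have $\|v\|_L\le L$. This settles $k=3$ and the first term of each minimum.

*Case $k=0$.* Delete cycles from a clip until its states are distinct. This gives $|v(\tau)|\le|\mathcal S|$.

*Case $k=1$.* Let $f$ be the indicator of $\mathcal X\setminus\mathcal X_\infty$. By Lemma D.1, $f\le h-Ph$ for some $h$. Within an episode, $h$ of the current state plus the running sum of $f$ is then a supermartingale. Given any history, the expected number of remaining steps of the episode outside $\mathcal X_\infty$ is therefore at most $B=\max h-\min h$.

Iterating Markov's inequality, an episode has at least $j(\lceil2B\rceil+1)$ such steps with probability at most $2^{-j}$. By a union bound, with probability $15/16$ every episode has $O(\log N)$ of them. A clip with $n$ such steps has at most $n+1$ maximal runs inside $\mathcal X_\infty$. Deleting cycles within these runs gives $|v(\tau)|\le n+(n+1)|\mathcal S|$.

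*Case $k=2$.* By Lemma D.1, $v\le h-Ph$ for some $h$, and we define $B$ as above. Number all samples consecutively. Let $x_t$ be the $t$-th pair and $s_t'$ its successor state. Then $M_t=\sum_{i\le t}\big(h(s_i')-Ph(x_i)\big)$ is a martingale with increments bounded by $B$. A clip covering steps $i,\dots,j$ satisfies
$$v(\tau)\le B+M_j-M_{i-1}.$$
If its length is at most $L$, then $i-1$ and $j$ lie in one of the $\lceil N/L\rceil$ intervals $[bL,(b+2)L]$. By the maximal Azuma inequality and a union bound, with probability $31/32$ the range of $M$ on each interval is $O(\sqrt{L\log(eN/L)})$. The same argument applies to $-v$. $\square$

The next lemma holds on any state space.

**Lemma B.2.** Let $v\in W$, $\|v\|_{\sup}\le1$ and $B\ge1$. Suppose that, under every $r\in\mathcal R$, an agent with $Q$ queries is $\varepsilon$-optimal with probability at least $3/4$, and shows only clips with $|v(\tau)|\le B$ with probability at least $15/16$. Then $\varepsilon\ge\operatorname{osc}(v)/(8B\sqrt Q)$.

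*Proof.* Let $\theta=1/(4B\sqrt Q)$ and $r_\pm=\frac12\pm\theta v\in\mathcal R$. Modify the agent to halt before showing a clip with $|v(\tau)|>B$. It still succeeds with probability at least $11/16$.

For each query, the logits under $r_+$ and $r_-$ differ by at most $4\theta B$. Bernoulli laws with logits $a$ and $b$ have KL divergence at most $(a-b)^2/8$, and transitions do not depend on the reward. By the chain rule, the two transcripts have KL divergence at most $2Q\theta^2B^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The suboptimalities of any policy under $r_+$ and $r_-$ sum to $\theta\operatorname{osc}(v)$. If $\varepsilon<\theta\operatorname{osc}(v)/2$, the two success events are disjoint. The distance is then at least $2\cdot\frac{11}{16}-1=\frac38$, a contradiction. $\square$

Lemmas B.1 and B.2, applied to a normalized $v$ from Definition 3.2, prove Theorem 4.1(a).

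### B.2. Upper Bound

Put $U_{-1}=\{0\}$.

**Lemma B.3.** There are seminorms $p_0,\dots,p_3$ on $\mathbb R^{\mathcal X}$, depending only on $\mathcal M$, with $\ker p_k\subseteq U_{k-1}$ and the following property. For $N\ge C$ and $2\le L\le N$, with probability at least $1-\delta/2$, Lines 1–3 of Algorithm 1 give
$$G_k\,p_k(u)\le C\|u\|_L\qquad\text{for all }u\in\mathbb R^{\mathcal X}\text{ and all }k,$$
together with $\max_{x,s'}|\hat P(s'|x)-P(s'|x)|\le C/\sqrt N$ and an episode of length at least 2.

*Proof.* Call an event *likely* if its failure probability can be made arbitrarily small, uniformly in $L$, by choosing the constants and taking $N$ large. We intersect a number of likely events that depends only on $\mathcal M$.

*Step 1: $k=0$ and $k=1$.* The episodes of Line 1 are i.i.d., and it is likely that the first $\lfloor(1-\gamma)N/4\rfloor$ are completed. Let $q=\gamma p_{\min}/|\mathcal A|$, where $p_{\min}$ is the smallest positive transition probability. An episode begins with a given feasible walk of $n$ steps from $s_{\rm init}$ with probability at least $q^n$. Any given such walk with $n\le\log N/(2\log\frac1q)$ is therefore likely to be recorded.

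Apply this to a shortest path followed by each feasible transition. Apply it also to a shortest path followed by $\lfloor c\log N\rfloor$ turns of each simple cycle. Then $\hat P$ has the support of $P$, so Line 2 finds the true MECs, and some episode has length at least 2.

Let $p_0(u)=\|u\|_{\sup}$, and let $p_1(u)$ be the maximum of $|u(\omega)|$ over simple cycles $\omega$. Then $\ker p_1=U_0$, and
$$\|u\|_L\ge p_0(u),\qquad\|u\|_L\ge\min\big\{\lfloor c\log N\rfloor,\lfloor L/|\mathcal S|\rfloor\big\}\,p_1(u).$$
For bounded $L$, the first inequality implies the claim for every $k$, because $G_k\le L$. We may thus assume that $L$ is large, and the cases $k=0,1$ are proved.

It is also likely that every pair $x$ is visited $\Omega(N)$ times in Line 1. The difference $\#(x,s')-P(s'|x)\#(x)$ is a martingale of variance at most $N$, so Chebyshev's inequality gives the bound on $\hat P$.

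*Step 2: loops.* Each policy $\pi$ of Line 2 is irreducible on its MEC $\mathcal C$. After reaching $s_{\mathcal C}$, its run is an initial part of an i.i.d. sequence of excursions from $s_{\mathcal C}$. Let $Y_1,Y_2,\ldots\in\mathbb R^{\mathcal X}$ be their visit counts. These have finite variance and mean $\bar y_\pi$. Put $S_n=Y_1+\dots+Y_n$. The time to reach $s_{\mathcal C}$ is finite almost surely, so by the law of large numbers it is likely that $\lceil c_1N\rceil$ excursions are recorded, for a constant $c_1\in(0,1)$.

Let $E_{\mathcal C}$ be the span of the count vectors of cycles in $\mathcal C$. Let $|u|_{\mathcal C}$ be the length of the orthogonal projection of $u$ onto $E_{\mathcal C}$. Put $p_2(u)=\max_{\mathcal C}|u|_{\mathcal C}$, so that $\ker p_2=U_1$.

*Step 3: $k=2$.* Consider $\pi_{\mathcal C}$, and let $\bar y$ and $\Sigma$ be the mean and covariance of $Y_1$. Every excursion in $\mathcal C$ has positive probability, and the count vector of any cycle is a difference of those of two closed walks through $s_{\mathcal C}$. Hence $E_{\mathcal C}=\mathbb R\bar y+\operatorname{range}\Sigma$. Let $\mathcal B$ consist of 0 and a basis of $\operatorname{range}\Sigma$. There is $b>0$ with
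$$\max_{v\in\mathcal B}\big(|\langle u,\bar y\rangle|+|\langle u,v\rangle|\big)\ge2b\,|u|_{\mathcal C}\qquad\text{for all }u.\tag{4}$$
By the central limit theorem, there are $n_0\in\mathbb N$ and $p\in(0,1)$ such that
$$\Pr\big[\,|S_n-n\bar y-\sqrt n\,v|<b\sqrt n\,\big]\ge p\qquad\text{for }n\ge n_0,\ v\in\pm\mathcal B.\tag{5}$$

A *$v$-window* is a sequence of $j$ consecutive groups of $n$ excursions, each group satisfying the event in (5). Its count vector is
$$y_v=jn\bar y+j\sqrt n\,v+\xi_v,\qquad\xi_v\in E_{\mathcal C},\quad|\xi_v|\le bj\sqrt n,$$
so its length is at most $K_1jn$ for a constant $K_1$. For a small constant $\beta\le\min\{c_1,1/K_1\}$, set
$$j=\min\Big\{1+\Big\lfloor\frac{\log(N/L)}{\log(1/p)}\Big\rfloor,\ \Big\lfloor\frac{\beta L}{n_0}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac{\beta L}j\Big\rfloor\ge n_0 .$$
The first $\lceil c_1N\rceil$ excursions contain at least $c_1N/(2\beta L)$ disjoint blocks of $jn$ excursions. Each block is independently a $v$-window with probability at least $p^j\ge pL/N$. There is thus no $v$-window with probability at most $\exp(-pc_1/(2\beta))$. For small $\beta$, it is likely that a window exists for every $v\in\pm\mathcal B$.

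These windows are clips of length at most $L$. Choosing the better sign and using (4), we obtain for every $u$
$$\|u\|_L\ge\max_{v\in\mathcal B}\big(jn|\langle u,\bar y\rangle|+j\sqrt n\,|\langle u,v\rangle|\big)-bj\sqrt n\,|u|_{\mathcal C}\ge bj\sqrt n\,|u|_{\mathcal C}.$$
Finally, $j\sqrt n\ge\sqrt{j\beta L/2}\ge cG_2$.

*Step 4: $k=3$.* Let $p_3(u)=\max_\pi|\langle u,\bar y_\pi\rangle|$ over the policies of Line 2, and take $n=\lfloor c_1L\rfloor$. By Chebyshev's inequality, it is likely that $|S_n-n\bar y_\pi|\le K_2\sqrt n$ for each of these policies. The first $n$ excursions then have total length $O(L)$, so $|\langle u,S_n\rangle|\le C\|u\|_L$. Since $S_n-n\bar y_\pi\in E_{\mathcal C}$, Step 3 and $G_2\ge\sqrt L$ give
$$n|\langle u,\bar y_\pi\rangle|\le|\langle u,S_n\rangle|+K_2\sqrt n\,|u|_{\mathcal C}\le C\|u\|_L.$$

It remains to check the kernel. The vector $\bar y_\pi$ is a positive multiple of the stationary distribution $m_\pi$. Let $p_3(u)=0$. Since $\langle u,m_{\pi_{\mathcal C}}\rangle=0$, the Poisson equation of $\pi_{\mathcal C}$ has a solution $h$. That is, $A=u-(h-Ph)$ satisfies $\sum_a\pi_{\mathcal C}(a|s)A(s,a)=0$ at every state of $\mathcal C$. For $x=(s,a)\in\mathcal C$,
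$$0=\langle u,m_{\pi_x}\rangle=\langle A,m_{\pi_x}\rangle=\tfrac12m_{\pi_x}(s)A(x).$$
Thus $u=h-Ph$ on every MEC. Invariant distributions are supported on the MECs (Lemma D.1), so $u\in U_2$. $\square$

*Proof of Theorem 4.1(b).* By Definition 3.2, the seminorm $\operatorname{osc}$ vanishes on $W\cap U_{k-1}\supseteq W\cap\ker p_k$. Since $W$ has finite dimension, $\operatorname{osc}\le Cp_k$ on $W$. For $Q\ge C\log L$, the budget allows a precision $\zeta\le\zeta_0$ with $\zeta=O(Q^{-1/2})$. By Lemmas A.3 and B.3, with probability at least $1-\delta$,
$$\operatorname{osc}(r-\lambda\hat r)\le\frac{C\|r-\lambda\hat r\|_L}{G_k}\le\frac{C'}{G_k\sqrt Q}.$$
We conclude by (1). If $P$ is known, $\varepsilon'=0$. Otherwise, replacing $P$ by $\hat P$ changes each value by at most $H^2\max_x\sum_{s'}|\hat P(s'|x)-P(s'|x)|$, so $\varepsilon'=O(N^{-1/2})$. $\square$

### B.3. Proofs of the Consequences

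*Table 1.* Theorem 4.1(a) gives $Q\ge c/(\varepsilon G_k)^2$. The lower bounds follow from $G_1\le\log N$, from $G_1^2,G_2^2\le L\log(eN)$, and from $QL\ge G_3\sqrt Q$. For the upper bounds on $Q$, take $L=2$ in type 0, $L=\lceil\log N\rceil$ in type 1 and $L=N$ otherwise. For those on $QL$, take $L=2$ in type 0, $L=\lceil\log N\rceil$ in types 1 and 2, and $L=\lceil\sqrt N\rceil$ in type 3. $\square$

*Proof of Proposition 4.2.* Let $\gamma=\frac12$, let $s_1,s_2,s_3$ be absorbing, and let $W$ consist of the functions of the state. From $s_{\rm init}$, one action leads to $s_1$ or $s_2$ with equal probability, and the other leads to $s_3$. The space $W\cap U_2$ is spanned by the indicator of $s_{\rm init}$, so the type is 3.

We may assume $\varepsilon<1/40$. Let $\theta=5\varepsilon$ and draw $t$ uniformly from $[\frac14,\frac34]$. Give $(s_{\rm init},s_1,s_2,s_3)$ the rewards $(0,\ t,\ 1-t\pm\theta,\ \frac12)$. The suboptimalities of any policy under the two signs sum to $\theta/2>2\varepsilon$.

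For a query, let $k_i$ be the difference between the numbers of visits of its two clips to $s_i$. No clip contains both $s_1$ and $s_2$, so $k_1k_2\le0$. The logit is $(k_1-k_2)t+k_2+k_3/2\pm k_2\theta$. If $k_2=0$, the two label probabilities coincide. Otherwise, their absolute difference integrates over $t\in\mathbb R$ to $2|k_2|\theta/|k_1-k_2|\le2\theta$. Its mean over $t$ is therefore at most $4\theta$.

Fix the randomness of the agent and of the transitions. The agent becomes a decision tree with fewer than $2^Q$ query nodes. Run it under both signs with the same $t$ and optimally coupled labels. The runs diverge with probability at most $2^Q\cdot4\theta$. Both succeed with probability at least $1/2$, and this forces them to diverge. Hence $2^Q\ge1/(8\theta)$. $\square$

*Proof of Corollary 4.3.* Take two fully mixed stationary policies that differ only at the given state $s$ and have different transition laws there. If they shared a discounted state occupancy $\nu$, then $\nu(s)>0$ and the equation $\nu=(1-\gamma)\mathbf 1_{s_{\rm init}}+\gamma\nu P^\pi$ would force these laws to agree. Hence $\operatorname{osc}(h)>0$ for some function $h$ of the state.

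We have $\gamma(h-Ph)=(h-\gamma Ph)-(1-\gamma)h$, and $V^\pi_{h-\gamma Ph}=h(s_{\rm init})$ for every $\pi$. It follows that $\operatorname{osc}(h-Ph)>0$. The function $h-Ph$ always lies in $U_2$, and it lies in $U_0$ when $P$ is deterministic. In the last case of the corollary, $\mathcal X_\infty=\mathcal X$ and every pair forms a cycle, so $U_1=\{0\}$. $\square$

*Proof of Corollary 4.4.* With probability $15/16$, all the trajectories have length at most $B=1+H\log(16N)$. Apply Lemma B.2 to any normalized $v\in W$ with $\operatorname{osc}(v)>0$. $\square$

## C. Proofs for General State Spaces

**Lemma C.1.** Suppose that the baseline has bounded expected return time. The inequality in Assumption 5.1 holds with $C_{\rm loop}=4H^2/\alpha$ if $P(s|s,a)\ge\alpha$ everywhere, and with $C_{\rm loop}=1/\alpha$ if $P(s_{\rm init}|s,a)\ge\alpha$ everywhere.

*Proof.* Let $g(s)$ be the expected sum of $u$ along the baseline's path from $s$ to $s_{\rm init}$, with $g(s_{\rm init})=0$. Along an unstopped run of $\pi$, put $R_h=\sum_{t\le h}u(s_t,a_t)$, $X_h=R_h+g(s_{h+1})$ and $X_{-1}=0$. With $w_h=(1-\gamma)\gamma^h$, Jensen's inequality gives
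$$\Xi:=\sum_hw_h\,\mathbb EX_h^2\le\mathbb E[u(\omega^\pi)^2].$$

In the first case, $X_h-X_{h-1}=u(s_h,a_h)$ with conditional probability at least $\alpha$. Hence $\alpha\,\mathbb Eu(s_h,a_h)^2\le2\mathbb EX_h^2+2\mathbb EX_{h-1}^2$, and
$$(V_u^\pi)^2\le H^2\sum_hw_h\,\mathbb Eu(s_h,a_h)^2\le4H^2\Xi/\alpha.$$

In the second case, $X_h=R_h$ with conditional probability at least $\alpha$. Since $V_u^\pi=\sum_hw_h\mathbb ER_h$, we get $(V_u^\pi)^2\le\sum_hw_h\mathbb ER_h^2\le\Xi/\alpha$. $\square$

*Proof of Theorem 5.2.* Constants in this proof are absolute. We split $\delta$ equally among the three steps, and within a step among its oracle calls and estimates. By John's theorem, we can choose the basis of $W$ so that $|\mu|\le\|\phi^\top\mu\|_{\sup}\le\sqrt d\,|\mu|$. Let $\psi^\pi$ be the expected discounted sum of $\phi$ under $\pi$, so $|\psi^\pi|\le H\sqrt d$. We fix $\xi\in(0,\frac12)$ below.

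*Step 1: policy cover.* We use the determinant argument of Abbasi-Yadkori et al. (2011). Start with $\Lambda=\xi^2I$. For each of the $2d$ columns $\mu$ of $\pm\Lambda^{-1/2}$, call the oracle on $\frac12+\frac\xi{2\sqrt d}\phi^\top\mu\in\mathcal R$ with accuracy $\xi/(2\sqrt d)$. The returned $\pi$ maximizes $\mu^\top\psi^\pi$ within 1. Compute a Monte Carlo estimate with $|\hat\psi-\psi^\pi|\le\xi$ from $\tilde O(dH^3/\xi^2)$ samples. If some column has $\mu^\top\hat\psi\ge1$, add its $\pi$ to the cover, add $\hat\psi\hat\psi^\top$ to $\Lambda$, and repeat. Otherwise stop.

Each addition at least doubles $\det\Lambda$. After $n$ additions, $2^n\le(1+4nH^2/\xi^2)^d$, so the cover has at most $\bar n=O(d\log(dH/\xi))$ policies. At termination, $\sup_\pi\mu^\top\psi^\pi\le3$ for every column, so $|\Lambda^{-1/2}\psi^\pi|\le3\sqrt d$ for all $\pi$.

Suppose that $u=\phi^\top\mu$ has $\|u\|_{\sup}\le1$ and $|V_u^\pi|\le\xi$ on the cover. Then $\mu^\top\Lambda\mu\le\xi^2+4\bar n\xi^2$, and by the Cauchy–Schwarz inequality
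$$\sup_\pi|V_u^\pi|\le7\xi\sqrt{d\bar n}.\tag{6}$$
Choose $\xi=\tilde\Theta(\varepsilon/d)$ so that the right side is at most $\varepsilon/8$. The cover is nonempty, since otherwise (6) would apply to $u\equiv1$.

*Step 2: long episodes.* For each cover policy $\pi$, record $O(d+\log(\bar n/\delta))$ independent episodes, each made of $m\ge2$ independent $\pi$-loops. Let $R=H+T_{\rm ret}$. Iterating Markov's inequality, the length $T$ of a loop satisfies $\Pr[T>t]\le4e^{-ct/R}$. Hence $t=CR\log m$ gives $\mathbb E[T^4\mathbf 1\{T>t\}]\le t^4/m$. With high probability, the longest episode has length $L=\tilde O(mR)$.

Fix $u\in W$ with $\|u\|_{\sup}\le1$. Let $X=u(\omega^\pi)$ and $\nu^2=\mathbb EX^2$, and let $S$ be the sum of $u$ over one episode. Then $\mathbb ES^2\ge m\nu^2$. If $\nu^2\ge t^2/m$, then $|X|\le T$ gives
$$m\,\mathbb EX^4\le mt^2\nu^2+t^4\le2m^2\nu^4.$$
Separating the mean of $S$ from its centered part,
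$$\mathbb ES^4\le24(\mathbb ES^2)^2+128m\,\mathbb EX^4\le280(\mathbb ES^2)^2.$$
The Paley–Zygmund inequality now gives $\Pr[|S|\ge\nu\sqrt{m/2}]\ge1/1120$.

This event says that the episode's feature sum lies in a union of two halfspaces of $\mathbb R^d$. Such sets have VC dimension $O(d)$. By Lemma D.2, with high probability every such $u$ has a recorded episode on which its event holds. Therefore, for all cover policies and all $u\in W$ with $\|u\|_{\sup}\le1$,
$$\sqrt{\mathbb E[u(\omega^\pi)^2]}\le\max\{t,\sqrt2\,\|u\|_L\}/\sqrt m.\tag{7}$$
Choose $m=\tilde O(C_{\rm loop}R^2/\xi^2)$ so that $t\sqrt{C_{\rm loop}/m}\le\xi$.

*Step 3: queries.* Run Reward-Search on these episodes with $\zeta=\zeta_0$, and put $u=(r-\lambda\hat r)/2$. By Lemma A.3, $\|u\|_{\sup}\le1$ and $\|u\|_L\le\frac12$. By (7) and Assumption 5.1, $|V_u^\pi|\le\xi$ on the cover. Then (6) gives $\operatorname{osc}(r-\lambda\hat r)\le\varepsilon/2$. By (1), a final oracle call on $\hat r$ with accuracy $\varepsilon/3$ returns an $\varepsilon$-optimal policy.

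Step 1 uses at most $2d(\bar n+1)$ oracle calls and $\tilde O(d^5H^3/\varepsilon^2)$ samples. Step 2 uses $\tilde O(d^2mR)=\tilde O(d^4C_{\rm loop}R^3/\varepsilon^2)$ samples. Step 3 uses $O(d^5\log\frac d\delta\log L)$ queries. $\square$

## D. Technical Tools

**Lemma D.1.** In a finite MDP, every invariant distribution is a nonnegative combination of count vectors of cycles inside $\mathcal X_\infty$. If $\langle f,m\rangle\le0$ for every invariant distribution $m$, then $f\le h-Ph$ for some $h:\mathcal S\to\mathbb R$.

*Proof.* For invariant $m$, the edge weights $m(s,a)P(s'|s,a)$ form a circulation, which decomposes into cycles. Every feasible transition from a pair in the support of $m$ thus lies on a cycle within that support. The strongly connected pieces of the support are therefore end components, which proves the first claim.

For the second, let $Ah=h-Ph$. By Farkas's lemma, $Ah\ge f$ is solvable if and only if $\langle f,m\rangle\le0$ for all $m\ge0$ with $A^\top m=0$. These $m$ are exactly the nonnegative multiples of invariant distributions. $\square$

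**Lemma D.2 (Blumer et al., 1989).** Consider a class of sets of VC dimension $V$ that satisfies the usual measurability conditions, and let $p\in(0,\frac12)$. With probability at least $1-\delta$, a sample of $O\big((V\log\frac1p+\log\frac1\delta)/p\big)$ i.i.d. points meets every set in the class that has probability at least $p$.
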